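# A CONVERGENCE SECTOR INDEPENDENT OF THE CONDITION NUMBER FOR THE RMIL METHOD WITH GALERKIN STEPLENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DF-RMIL method of Fang and Ni applies the Rivaie–Mustafa–Ismail–Leong direction, with a Galerkin trial steplength, to systems whose Jacobian need not be symmetric. We ask how much asymmetry this recurrence tolerates without backtracking. We prove that there is an absolute angle $\phi_0>0$ such that it converges linearly on every linear system with numerical range in $\{z\ne0:|\arg z|\le\phi_0\}$, whatever the dimension and the condition number. We do not compute $\phi_0$, but for normal matrices the limiting angle lies between $25.7^\circ$ and $31.8^\circ$. No such angle exists for the Fletcher–Reeves recurrence. Nor does one exist for the Polak–Ribière–Polyak recurrence if nonstandard initial directions are allowed, as they are in our theorem. A local result for nonlinear systems with exact Galerkin steplengths follows.

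2020 *Mathematics subject classification*: primary 65H10; secondary 65F10, 90C56.

*Keywords and phrases*: nonsymmetric systems of equations, conjugate gradient method, numerical range, linear convergence.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with Jacobian $J$. We are concerned with the system

$$F(x)=0. \tag{1.1}$$

When $n$ is large, a common approach is to substitute $F$ for the gradient in a low-storage minimisation method. If $J$ is not symmetric, then $F$ is not a gradient, and it is unclear which methods survive the substitution.

La Cruz *et al.* [9] took this approach with the spectral gradient method. Cheng *et al.* [1] and Li [10] used directions of Polak–Ribière–Polyak (PRP) type. Fang and Ni [6] used the direction of Rivaie *et al.* [13] (RMIL; see also Dai [3]) and called their method DF-RMIL. Their theorem gives no rate. It states that either $\liminf\|F(x_k)\|=0$ or every limit point satisfies $F^TJF=0$. Its proof rests on backtracking and treats the conjugate gradient term as a vanishing perturbation. In their experiments, the first trial step is a Galerkin step, which aims to make the new residual orthogonal to the search direction.

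For linear systems, Faber and Manteuffel [5] showed that optimal short recurrences exist only for special matrices. Eisenstat *et al.* [4] proved convergence of truncated methods whenever the symmetric part is positive definite, but their steps minimise the residual, which Galerkin steps do not. Notay [12] analysed flexible conjugate gradients, where the system matrix is still symmetric and each step decreases its energy. Huang *et al.* [7] studied full and truncated Galerkin methods for nonsymmetric positive definite systems. We know of no analysis of the RMIL recurrence with Galerkin steps on a nonsymmetric matrix.

We therefore ask how much asymmetry this recurrence can absorb by itself, and whether the amount shrinks as the problem becomes ill conditioned. Write $A=H+S$, where $H$ is symmetric positive definite and $S$ is skew-symmetric, and put

$$\tau=\tan\phi=\|H^{-1/2}SH^{-1/2}\|,\qquad \kappa=\|H\|\,\|H^{-1}\|. \tag{1.2}$$

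Thus $|\arg z|\le\phi$ is the smallest sector containing the numerical range of $A$. For $F(x)=A(x-x^*)$, we obtain the following results.

(i) If $\phi$ is at most an absolute constant $\phi_0>0$, the recurrence reduces the Euclidean error by a factor $\varepsilon$ in $O(\kappa\log(2/\varepsilon))$ iterations (Theorem 3.6). The implied constant is absolute for the standard start. The matrix need not be normal, and the RMIL parameter is neither truncated nor reset.

(ii) Linear convergence holds if $A$ is normal and $\phi\le25.7^\circ$, and also if $\|SA^{-1}\|<1/4$ (Theorem 3.7). There is a divergent normal example with $\phi<31.8^\circ$ (Example 4.1).

(iii) The Fletcher–Reeves (FR) recurrence can diverge for arbitrarily small $\phi$. From a suitable initial direction, the PRP recurrence can fail with $\tau<2/\sqrt\kappa$ (Examples 4.1 and 4.2).

Section 2 describes the iteration and its basic identities. Section 3 contains the convergence theorems and a local consequence for DF-RMIL on nonlinear systems. Section 4 compares the three recurrences on exactly solvable examples.

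We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_H^2=u^THu$ and $a^+=\max\{a,0\}$.

## 2. Algorithm

Put $F_k=F(x_k)$. We study the following iteration.

**ALGORITHM 2.1 (RMIL with Galerkin steplengths).**

*Step 0. Initialisation.* Choose $x_0$ and $d_0$ with $F_0^Td_0=-\|F_0\|^2$. Set $k=0$.

*Step 1. Search direction.* If $F_k=0$, stop. If $k\ge1$, set

$$d_k=-F_k+\beta_kd_{k-1},\qquad \beta_k=\frac{F_k^T(F_k-F_{k-1})}{\|d_{k-1}\|^2}.$$

*Step 2. Steplength.* Let $\alpha_k$ be the least positive root of $d_k^TF(x_k+\alpha d_k)=0$.

*Step 3. Update.* Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

**REMARK 2.2.** The standard start is $d_0=-F_0$. We allow other starts because, near a solution of a nonlinear problem, the direction is inherited from earlier iterations (compare Crowder and Wolfe [2]). For affine $F$, Step 2 gives $\alpha_k=-F_k^Td_k/d_k^TAd_k$. This is the trial steplength $\sigma$ of [6, Section 4], with $z_k$ there read as a difference quotient.

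Until Corollary 3.8, let $F(x)=A(x-x^*)$ with $A$ as in (1.2). Then

$$|u^TSv|\le\tau\|u\|_H\|v\|_H,\qquad |u^TAv|\le(1+\tau)\|u\|_H\|v\|_H. \tag{2.1}$$

By induction, $F_k^Td_k=-\|F_k\|^2$ and $F_{k+1}^Td_k=0$. So the algorithm is well defined, and every pair $(x_k,d_k)$ is an admissible start. Put $e_k=x_k-x^*$, with $e_k=0$ after termination. While $F_k\neq0$, define

$$u_k=-\frac{d_k}{\|d_k\|},\quad v_k=\frac{F_k}{\|F_k\|},\quad c_k=\frac{\|F_k\|}{\|d_k\|},\quad t_k=\frac{\beta_k\|d_{k-1}\|}{\|F_k\|},\quad s_k=c_kt_k,$$

except that $s_0=\sqrt{1-c_0^2}$ and $t_0=s_0/c_0$. Then $c_k^2+s_k^2=1$ and $\|v_k-c_ku_k\|=|s_k|$. For $k\ge1$,

$$u_k=c_kv_k+s_ku_{k-1},\qquad v_k^Tu_{k-1}=0. \tag{2.2}$$

We also use

$$\rho_k=\frac{\|F_k\|}{\|F_{k-1}\|},\qquad \nu_k=v_k^Tv_{k-1},\qquad w_k=\frac1{\|u_k\|_H^2},\qquad \ell_k=w_kc_k\|F_k\|,$$

$$E_k=\|e_k\|_H^2,\qquad \Delta_k=\frac{\ell_k^2}{w_k},\qquad m_k=v_k^Te_k=\frac{E_k}{\|F_k\|},\qquad L_k=\frac{m_k}{c_k},\qquad U_k=w_kE_k.$$

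In this notation,

$$e_{k+1}=e_k-\ell_ku_k,\qquad U_k=\ell_kL_k,\qquad \ell_k/L_k=\Delta_k/E_k,\qquad U_k\ge\|e_k\|^2/\kappa.$$

Finally, put $\omega_k=\sqrt{w_{k-1}w_k}\,u_k^TAu_{k-1}$ and $\omega_k'=\sqrt{w_{k-1}w_k}\,u_{k-1}^TAu_k$. By (2.1), $|\omega_k|\le1+\tau$ and $|\omega_k-\omega_k'|\le2\tau$.

The next lemma collects the identities that we need.

**LEMMA 2.3.** *For $k\ge0$,*

$$E_k-E_{k+1}-\Delta_k=-2\ell_ku_k^TSe_{k+1}=-2\ell_ku_k^TSe_k. \tag{2.3}$$

*For $k\ge1$, whenever the quantities are defined,*

$$t_k=c_{k-1}(\rho_k-\nu_k),\qquad|\nu_k|\le|s_{k-1}|, \tag{2.4}$$

$$|t_k-c_{k-1}\rho_k|\le\tfrac12,\qquad t_k(t_k-\rho_k/c_{k-1})\le\tfrac14, \tag{2.5}$$

$$\omega_k=-s_kt_{k-1}^2\sqrt{w_k/w_{k-1}},\qquad \rho_{k+1}\nu_{k+1}=s_k\omega_k'\sqrt{w_k/w_{k-1}}. \tag{2.6}$$

**PROOF.** First, expand $\|e_{k+1}+\ell_ku_k\|_H^2$ and use $u_k^TAe_{k+1}=0$ and $u_k^TSu_k=0$. This gives (2.3).

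Second, $t_k=v_k^T(F_k-F_{k-1})/\|d_{k-1}\|$ and $\nu_k=v_k^T(v_{k-1}-c_{k-1}u_{k-1})$. These give (2.4) and the first part of (2.5). With $a=\rho_k-\nu_k$, the second expression in (2.5) equals

$$-s_{k-1}^2a^2-\nu_ka\le|s_{k-1}a|-|s_{k-1}a|^2\le\tfrac14.$$

Third, $F_k-F_{k-1}=-\ell_{k-1}Au_{k-1}$ gives $v_k^TAu_{k-1}=-t_k/(w_{k-1}c_{k-1}^2)$. By (2.2), $u_k^TAu_{k-1}=-s_kt_{k-1}^2/w_{k-1}$. Also $F_{k+1}^Tu_k=0$ and (2.2) give

$$F_{k+1}^Tv_k=-t_kF_{k+1}^Tu_{k-1}=t_k\ell_ku_{k-1}^TAu_k.$$

These are the two identities in (2.6). □

## 3. Convergence analysis

By (2.3), asymmetry can increase the energy $E_k$, so we work with the Euclidean error. The main obstacle is that $\beta_k$ can be negative. The following assumption is in force in Lemmas 3.2–3.5, where $C$ denotes an absolute constant that may change from line to line.

**ASSUMPTION 3.1.** The quantity $\tau$ in (1.2) satisfies $\tau\le1/10$.

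By (2.1) and (2.3),

$$|E_k-E_{k+1}-\Delta_k|\le2\tau\sqrt{\Delta_kE_{k+1}}. \tag{3.1}$$

Hence

$$0.9(\Delta_k+E_{k+1})\le E_k\le1.1(\Delta_k+E_{k+1}),\qquad \ell_k^2\le\tfrac{10}9U_k\le\left(\tfrac{10}9L_k\right)^2. \tag{3.2}$$

The first identity in (2.6) then gives, for $k\ge1$,

$$|s_k|t_{k-1}^2\sqrt{U_k}=|\omega_k|\sqrt{U_{k-1}E_k/E_{k-1}}\le1.2\sqrt{U_{k-1}}. \tag{3.3}$$

**LEMMA 3.2.** *For $k\ge1$,*

$$L_k\le2(c_km_k+s_k^+c_{k-1}m_{k-1}).$$

*In particular, $\ell_k$ and $\sqrt{U_k}$ are at most $3(\|e_k\|+\|e_{k-1}\|)$.*

**PROOF.** If $s_k\le0$, then $|t_k|\le1/2$ by (2.5), so $c_km_k=c_k^2L_k\ge\frac45L_k$. If $s_k>0$, then (2.5) gives

$$c_km_k+s_kc_{k-1}\rho_km_k\ge\left(1-\tfrac12s_kc_k\right)L_k\ge\tfrac34L_k,$$

and $m_{k-1}\ge0.9\rho_km_k$ by (3.2). The last assertion follows from (3.2) and $m_k\le\|e_k\|$. □

For $1\le j\le r$ with $F_r\ne0$, put

$$P_{jr}=\prod_{i=j+1}^r|s_i|,\qquad W_{jr}=\sum_{i=j}^rU_i,\qquad G_{jr}=\frac{c_j\,(m_j+\sqrt{W_{jr}})\,\ell_rP_{jr}}{W_{jr}}.$$

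The next lemma shows that the memory of the recurrence fades at a rate independent of $\kappa$.

**LEMMA 3.3.** *With $p=r-j$,*

$$P_{jr}\sqrt{U_r}\le2(0.85)^p\sqrt{W_{jr}}, \tag{3.4}$$

$$m_j\ell_r\le C(1.1)^p\sqrt{U_rW_{jr}}. \tag{3.5}$$

*Consequently, $G_{jr}\le C(0.94)^p$.*

**PROOF.** Write $W=W_{jr}$. Multiply (3.3), with index $i$, by $|s_{i-1}|c_{i-1}^2\le0.4$. This gives

$$|s_i||s_{i-1}|^3\sqrt{U_i}\le\tfrac12\sqrt{U_{i-1}}.$$

Applying it for $j+2\le i\le r$ yields $P_{jr}^4\sqrt{U_r}\le2^{1-p}\sqrt W$. Since $U_r\le W$ and $2^{-1/4}<0.85$, (3.4) follows.

As $\ell_r^2=U_r\Delta_r/E_r$, inequality (3.5) is equivalent to $m_j^2\Delta_r/E_r\le C(1.21)^pW$. There are two cases.

*Case 1: $m_j\le2\sum_{i=j}^r\ell_i$.* By (3.2), $m_j^2\le C(p+1)W$ and $\Delta_r/E_r\le10/9$, which suffices.

*Case 2: $m_j>2\sum_{i=j}^r\ell_i$.* For $j\le i\le r$,

$$e_i^TAe_j\ge E_j-\|F_j\|\,\|e_i-e_j\|\ge E_j/2.$$

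So (2.1) gives $E_i\ge E_j/5$, and hence $w_i\le5U_i/E_j$. Put $B_i=\|e_i-e_j\|_H^2$. The expansion used for (2.3) gives

$$\begin{aligned}
B_{i+1}+\Delta_i&=B_i+2\ell_iu_i^TF_j+2\ell_iu_i^TS(e_i-e_j)\\
&\le B_i+2\sqrt{w_i\Delta_i}\,\|F_j\|+2\tau\sqrt{\Delta_iB_i}\\
&\le(1+4\tau^2)B_i+4w_i\|F_j\|^2+\tfrac12\Delta_i.
\end{aligned}$$

Since $B_j=0$, induction yields

$$\Delta_r\le8(1.04)^p\|F_j\|^2\sum_{i=j}^rw_i\le40(1.04)^p\|F_j\|^2W/E_j.$$

Thus $m_j^2\Delta_r/E_r\le200(1.04)^pW$.

The bound on $G_{jr}$ follows from (3.2), (3.4) and (3.5). □

For small $\tau$, a negative parameter almost erases this memory.

**LEMMA 3.4.** *Given $p\ge1$ and $\varepsilon>0$, there is $\tau_1(p,\varepsilon)>0$ with the following property. If $\tau\le\tau_1$, $j\ge1$, $r=j+p$ and one of $s_{j+1},\dots,s_r$ is negative, then $G_{jr}<\varepsilon$.*

**PROOF.** Suppose that $G_{jr}\ge\varepsilon$ and $s_{k+1}<0$, where $j\le k<r$. Write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on $p$ and $\varepsilon$. Write $a\asymp b$ if $a\lesssim b\lesssim a$. We derive a contradiction for small $\tau$.

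Put $W=W_{jr}$ and $M=\sqrt W+\max_{j\le i\le r}m_i$. By (3.2) and (3.5), $M\ell_r\lesssim\sqrt{U_rW}$. Hence

$$1\lesssim c_j\cdot\frac{m_j+\sqrt W}{M}\cdot P_{jr}\cdot\sqrt{U_r/W}.$$

No factor exceeds one, so

$$c_j\asymp1,\qquad |s_i|\asymp1\ \ (j<i\le r),\qquad U_r\asymp W,\qquad M\lesssim m_j+\sqrt W. \tag{3.6}$$

First, (2.4) shows that $\nu_{k+1}>\rho_{k+1}>0$ and $|s_{k+1}|\le c_k\nu_{k+1}\le c_k|s_k|$. Therefore

$$c_k\asymp\nu_{k+1}\asymp|s_k|\asymp|t_k|\asymp1.$$

Applying (3.3) with indices $r,r-1,\dots,k+1$ gives $U_k\asymp U_{k+1}\asymp W$. The equality in (3.3), with index $k+1$, then gives $E_{k+1}\asymp E_k$. Hence $w_{k+1}\asymp w_k$.

Second, (2.6) shows that $s_k\omega_k\le0<s_k\omega_k'$. Thus

$$|\omega_k|+|\omega_k'|=|\omega_k-\omega_k'|\le2\tau. \tag{3.7}$$

If $k\ge j+2$, then (3.3) gives $t_{k-1}^2\lesssim\tau$, contradicting (3.6) for small $\tau$. So $k=j$ or $k=j+1$.

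Third, we show that $\rho_{k+1}\gtrsim1$. We have $\sqrt W\lesssim\sqrt{U_k}\lesssim L_k\lesssim m_k$, and we claim that also $m_j\lesssim m_k$. Only $k=j+1$ needs proof.

- If $\Delta_j\ge E_k$, then $E_j\le2.2\Delta_j$, so $m_j^2\le L_j^2=U_jE_j/\Delta_j\le2.2W$.
- If $\Delta_j<E_k$, then $E_j\le2.2E_k$, so $m_j\le2.2\rho_km_k$. Here $\rho_k\le(|t_k|+\frac12)/c_j\lesssim1$.

This proves the claim. By (3.6), $m_{k+1}\le M\lesssim m_k$, and so

$$\rho_{k+1}=\frac{m_k}{m_{k+1}}\cdot\frac{E_{k+1}}{E_k}\gtrsim1.$$

The second identity in (2.6) and then the first, together with (3.7), now give

$$\sqrt{w_{k-1}/w_k}\lesssim\tau,\qquad|t_{k-1}|\lesssim\tau. \tag{3.8}$$

Finally, $c_{k+1}^2\ge4/5$ because $-1/2\le t_{k+1}<0$. Since $c_{k+1}v_{k+1}=u_{k+1}-s_{k+1}u_k$, we have $\|v_{k+1}\|_H\lesssim w_k^{-1/2}$. Hence

$$|\rho_k\nu_{k+1}-v_{k+1}^Tv_{k-1}|=\frac{|v_{k+1}^T(F_k-F_{k-1})|}{\|F_{k-1}\|}=w_{k-1}c_{k-1}|v_{k+1}^TAu_{k-1}|\lesssim\tau.$$

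Now $\|v_{k-1}-c_{k-1}u_{k-1}\|=|s_{k-1}|\lesssim\tau$, and (2.2) gives $v_{k+1}^Tu_{k-1}=-\nu_{k+1}/t_k$. It follows that

$$\nu_{k+1}\,|\rho_k+c_{k-1}/t_k|\lesssim\tau. \tag{3.9}$$

But $t_k\ge-|s_{k-1}|$ and $|t_k|\asymp1$. For small $\tau$, (3.8) therefore forces $t_k>0$ and $c_{k-1}\ge1/2$. The left side of (3.9) is then $\gtrsim1$, a contradiction. □

We now come to the main estimate. It measures progress along auxiliary points that move parallel to the residuals. This device is familiar from accelerated methods [11], and Karimi and Vavasis [8] use an auxiliary sequence to analyse symmetric conjugate gradients. Here the points are constructed backwards from the last iterate.

**LEMMA 3.5.** *There is an absolute constant $\tau_0\in(0,1/10]$ such that, if $\tau\le\tau_0$, $N\ge2$ and $F_{N-1}\ne0$, then*

$$\|e_N\|^2+\sum_{k=1}^{N-1}U_k\le C(\|e_0\|^2+\|e_1\|^2).$$

**PROOF.** Sums without limits run over $1\le k\le N-1$, and $\Sigma=\sum U_k$. Define

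$$\xi_k=\sum_{r=k}^{N-1}\ell_r\prod_{i=k+1}^rs_i,\qquad \hat\xi_k=\sum_{r=k}^{N-1}\ell_r\prod_{i=k+1}^rs_i^+,\qquad \Lambda_k=\sum_{r=k}^{N-1}\ell_rP_{kr},$$

and put $h_k=c_k\xi_k$ and $\hat h_k=c_k\hat\xi_k$. Both $|\xi_k|$ and $\hat\xi_k$ are at most $\Lambda_k$. For each $p$,

$$\sum_{j=1}^{N-1-p}W_{j,j+p}\le(p+1)\Sigma. \tag{3.10}$$

So (3.2), (3.4) and Minkowski's inequality give

$$\sum\Lambda_k^2\le C\Sigma. \tag{3.11}$$

*The auxiliary points.* Put $z_k=e_k-\xi_ku_k$ for $1\le k\le N-1$, and $z_0=e_1-s_1\xi_1u_0$. Then $z_{N-1}=e_N$. The recursion $\xi_{k-1}=\ell_{k-1}+s_k\xi_k$ shows that $z_{k-1}=e_k-s_k\xi_ku_{k-1}$. By (2.2), $z_k=z_{k-1}-h_kv_k$ and $v_k^Tz_{k-1}=m_k$. Therefore

$$\|e_N\|^2=\|z_0\|^2-\sum(2h_km_k-h_k^2). \tag{3.12}$$

*Removal of the negative parameters.* Let $g_p(\tau)$ be the supremum of $G_{j,j+p}$ over all runs with asymmetry at most $\tau$, in all dimensions, and all $j\ge1$ for which one of $s_{j+1},\dots,s_{j+p}$ is negative. An empty supremum is zero. By Lemmas 3.3 and 3.4 and dominated convergence,

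$$\delta(\tau):=\sum_{p\ge1}(p+1)g_p(\tau)\to0\quad\text{as }\tau\to0.$$

The sums defining $h_j$ and $\hat h_j$ differ only in terms that contain a negative $s_i$. Hence

$$|h_j-\hat h_j|\le\sum_{p=1}^{N-1-j}g_p(\tau)\frac{W_{j,j+p}}{m_j+\sqrt{W_{j,j+p}}}.$$

By (3.10), $\sum m_k|h_k-\hat h_k|\le\delta(\tau)\Sigma$ and $\sum(h_k-\hat h_k)^2\le\delta(\tau)^2\Sigma$. With (3.11), this gives

$$\sum(2h_km_k-h_k^2)\ge\sum(2\hat h_km_k-\hat h_k^2)-C\delta(\tau)\Sigma. \tag{3.13}$$

*Control of overshooting.* Put

$$Y_k=(\hat\xi_k-L_k)^+,\qquad X_k=c_kY_k=(\hat h_k-m_k)^+,\qquad Z_k=(s_k^+\hat\xi_k-b_kL_k)^+,$$

where $b_k=c_k\rho_k/c_{k-1}$, and put $Z_N=0$. We claim that

$$Z_k^2\le s_k^2Y_k^2+\tfrac14c_k^2(\hat\xi_k^2-Y_k^2)=Y_k^2+\tfrac14(\hat h_k^2-5X_k^2). \tag{3.14}$$

This is clear if $s_k\le0$. Otherwise let $a_k=(s_k-b_k)^+\le s_k$. Since $\hat\xi_k-Y_k=\min\{\hat\xi_k,L_k\}$, we have $Z_k\le s_kY_k+a_k(\hat\xi_k-Y_k)$. Squaring gives

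$$Z_k^2\le s_k^2Y_k^2+s_ka_k(\hat\xi_k^2-Y_k^2).$$

By (2.5), $s_ka_k\le c_k^2/4$, which proves (3.14).

Next let $R_k=E_{k+1}/(c_k\|F_k\|)\ge0$, so that $R_k=b_{k+1}L_{k+1}$ for $k\le N-2$. Dividing (3.1) by $c_k\|F_k\|$ gives

$$|L_k-\ell_k-R_k|\le2\tau\sqrt{\ell_kR_k}\le3\tau\sqrt{U_k}.$$

The recursion for $\hat\xi_k$ yields $Y_k\le Z_{k+1}+3\tau\sqrt{U_k}$, and hence

$$Y_k^2\le Z_{k+1}^2+6\tau\Lambda_k\sqrt{U_k}.$$

Insert this in (3.14) and sum. The terms $Z_k^2$ telescope, and (3.11) leaves

$$\sum(\hat h_k^2-5X_k^2)\ge-C\tau\Sigma. \tag{3.15}$$

*Conclusion.* For $h,m\ge0$,

$$2hm-h^2\ge\tfrac17hm+\tfrac12\bigl(h^2-5((h-m)^+)^2\bigr). \tag{3.16}$$

This is immediate for $h\le m$. For $h>m$ it reads $h^2+\frac52m^2\ge\frac{22}7hm$, which holds because $\sqrt{10}>22/7$.

Also $\hat\xi_k\ge\ell_k+s_{k+1}^+\ell_{k+1}$ for $k\le N-2$, and $\hat\xi_{N-1}=\ell_{N-1}$. So Lemma 3.2 gives

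$$\sum\hat h_km_k\ge\sum_{k=2}^{N-1}\ell_k(c_km_k+s_k^+c_{k-1}m_{k-1})\ge\tfrac12(\Sigma-U_1).$$

Combining this with (3.12), (3.13), (3.15) and (3.16),

$$\|e_N\|^2+\tfrac1{14}\Sigma\le\|z_0\|^2+\tfrac1{14}U_1+C(\tau+\delta(\tau))\Sigma. \tag{3.17}$$

We have $\|z_0\|\le\|e_1\|+\Lambda_1$. Fix an integer $p_0\ge1$. Bound the first $p_0$ terms of $\Lambda_1$ by repeated use of Lemma 3.2, and the remaining terms by (3.4). This gives

$$\|z_0\|^2+U_1\le C(p_0)(\|e_0\|^2+\|e_1\|^2)+C(0.85)^{2p_0}\Sigma,$$

where $C(p_0)$ depends only on $p_0$. Choose first $p_0$ and then $\tau_0$ so that the multiples of $\Sigma$ on the right of (3.17) total at most $\Sigma/28$. □

**THEOREM 3.6.** *There are absolute constants $\phi_0>0$ and $C$ with the following property. Let $F(x)=A(x-x^*)$, where $A$ is a real matrix of any order with positive definite symmetric part and $\phi\le\phi_0$. Then every run of Algorithm 2.1 with $F_0\ne0$ satisfies*

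$$\|x_k-x^*\|\le C\,\frac{\|d_0\|}{\|F_0\|}\exp\left(-\frac{k}{C\kappa}\right)\|x_0-x^*\|\qquad\text{for all }k\ge0.$$

**PROOF.** Take $\phi_0=\arctan\tau_0$ and put $D_k=\|e_k\|^2+\|e_{k+1}\|^2$. Apply Lemma 3.5 to the run started at $(x_k,d_k)$, and use $\|e_i\|^2\le\kappa U_i$. There is an absolute $C_1\ge1$ such that

$$D_i\le C_1D_k\quad(i\ge k),\qquad\sum_{i\ge k}D_i\le C_1\kappa D_k.$$

For $p=\lceil2C_1^2\kappa\rceil$, it follows that

$$pD_{k+p}\le C_1\sum_{i=k+1}^{k+p}D_i\le C_1^2\kappa D_k.$$

Hence $D_{k+p}\le D_k/2$, and so $D_k\le2C_12^{-k/p}D_0$. Finally, (3.2) gives $\|e_1\|\le\|e_0\|+\frac{10}9L_0\le3\|e_0\|/c_0$. □

We have not tried to estimate $\phi_0$. With more structure, a quadratic Lyapunov function is available and the constants are explicit. Assumption 3.1 is no longer needed.

**THEOREM 3.7.** *Let $F(x)=A(x-x^*)$, where $A$ has positive definite symmetric part. Define $\chi$ and $V_k$ in either of the following ways:*

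(i) *$A$ is normal, $\chi=1-2\tau^2-\tau\sqrt{1+\tau^2}$ and $V_k=F_k^TH^{-1}F_k$;*

(ii) *$\chi=1-4\|SA^{-1}\|$ and $V_k=E_k$.*

*If $\chi>0$, then every run of Algorithm 2.1 satisfies*

$$V_{k+1}\le\left(1-\frac{\chi}{4\kappa}\right)V_k\qquad\text{for all }k\ge2.$$

*In case (i), $\chi>0$ exactly when $\sin\phi<(\sqrt{13}-1)/6$, that is, $\phi<25.73\ldots^\circ$.*

**PROOF.** Let $k\ge1$ and $Q=I-v_kv_k^T$. Write $u,c,s,w$ for $u_{k-1},c_{k-1},s_{k-1},w_{k-1}$. Decomposing $F_k-F_{k-1}$ along $v_k$ and its orthogonal complement gives

$$t_kv_k=c\,Qv_{k-1}-c^2wAu. \tag{3.18}$$

*Case (i).* The matrix $K=SH^{-1}$ is skew-symmetric, commutes with $H$ and has norm $\tau$. We have $H^{-1}A=I+K$ and $A^TH^{-1}A=H+K^THK$. So

$$\begin{aligned}
V_k-V_{k+1}&=2\ell_kF_k^T(I+K)u_k-\ell_k^2(\|u_k\|_H^2+\|Ku_k\|_H^2)\\
&\ge\Delta_k(1-\tau^2-2t_ku^TKv_k).
\end{aligned}$$

Now $u^TKAu=-\|Ku\|_H^2\ge-\tau^2/w$. Also $Qv_{k-1}=cu+Q(v_{k-1}-cu)$ and $u^TKu=0$. Thus (3.18) gives

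$$t_ku^TKv_k\le\tau(c|s|+\tau c^2)\le\tfrac12\tau\bigl(\tau+\sqrt{1+\tau^2}\bigr).$$

*Case (ii).* Put $K=SA^{-1}$. By (2.2) and (2.3),

$$V_k-V_{k+1}=\Delta_k(1-2v_k^TKv_k-2t_ku^TKv_k).$$

Since $u^TKAu=u^TSu=0$, (3.18) gives $|t_ku^TKv_k|\le\|K\|$.

In both cases, $V_k-V_{k+1}\ge\chi\Delta_k$ for $k\ge1$, and $\|F_k\|^2\ge V_k/\|H^{-1}\|$. By (2.5),

$$c_k^{-2}\le1+(\rho_k+\tfrac12)^2\le4\max\{1,\rho_k^2\}.$$

Therefore, for $k\ge2$,

$$\Delta_k=w_kc_k^2\|F_k\|^2\ge\frac{\min\{\|F_k\|^2,\|F_{k-1}\|^2\}}{4\|H\|}\ge\frac{V_k}{4\kappa}.$$

The last assertion follows from $\chi\cos^2\phi=1-\sin\phi-3\sin^2\phi$. □

We return to nonlinear systems. Put $f=\frac12\|F\|^2$. DF-RMIL [6, Algorithm 2.1] starts with $d_0=-F_0$ and uses the direction of Step 1. It accepts a trial steplength $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ at once if

$$f(x_k+\alpha_kd_k)\le C_k+\eta_k-\gamma\alpha_k^2f(x_k), \tag{3.19}$$

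where $C_k\ge0$ is its nonmonotone reference value and $\gamma>0$ is fixed.

**COROLLARY 3.8.** *Let $F$ be continuously differentiable with $F(x^*)=0$, and let $A=J(x^*)$ satisfy the hypotheses of Theorem 3.6, or of Theorem 3.7 with $\chi>0$. Put $\mu=1/\|H^{-1}\|$ and $T=4\|A\|/\mu$. Run DF-RMIL with the trial steplength of Step 2, with $\eta_k=\|F_0\|/(1+k)^2$ as in [6], and with*

$$\alpha_{\min}\le\frac1{2\|A\|(1+T^2)},\qquad\alpha_{\max}\ge\frac2\mu.$$

*If $x_0$ is sufficiently close to $x^*$, then no trial step is rejected and $x_k\to x^*$ R-linearly.*

**PROOF.** First consider Algorithm 2.1. Near $x^*$, we have $\|J\|\le2\|A\|$ and $d^TJd\ge\frac12\mu\|d\|^2$. So, when $\|e_k\|$ is small, the root $\alpha_k$ exists and

$$\frac{c_k^2}{2\|A\|}\le\alpha_k\le\frac{2c_k^2}\mu,\qquad\|e_{k+1}\|\le(1+T)\|e_k\|,\qquad|t_{k+1}|\le\frac{\|F_{k+1}-F_k\|}{\|d_k\|}\le T.$$

In particular, $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ if $|t_k|\le T$. These bounds also hold for the linearised system. By Theorem 3.6 or 3.7, there is $N$ such that every linearised run with $|t_0|\le T$ has $\|e_N\|\le\|e_0\|/4$.

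We claim that every nonlinear run with $|t_0|\le T$ and sufficiently small $\|e_0\|$ has $\|e_i\|\le\|e_0\|/2$ for some $i\le N$. If not, take counterexamples with $\epsilon=\|e_0\|\to0$. Along a subsequence, $e_i/\epsilon$, $d_i/\epsilon$ and $\alpha_i$ converge for all $i\le N$. The limiting errors have norm at least $1/2$, so the limiting directions are nonzero. Since $F(x^*+\epsilon e)/\epsilon\to Ae$ uniformly on bounded sets, the limit is a linearised run with $\|e_N\|\ge\|e_0\|/2$. This is a contradiction.

Repeated use of the claim gives $\|e_k\|\le Mq^k\|e_0\|$, with $M$ and $q<1$ independent of $x_0$. Hence, for a constant $M'$,

$$f(x_{k+1})+\gamma\alpha_k^2f(x_k)\le M'q^{2k}\|F_0\|^2.$$

If $\|F_0\|$ is small, the right side is at most $\eta_k$ for every $k$. Then (3.19) always holds, and DF-RMIL coincides with Algorithm 2.1. □

## 4. Examples

In this section we compare RMIL with the parameters

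$$\beta_k^{\rm FR}=\frac{\|F_k\|^2}{\|F_{k-1}\|^2},\qquad\beta_k^{\rm PRP}=\frac{F_k^T(F_k-F_{k-1})}{\|F_{k-1}\|^2},$$

leaving the rest of Algorithm 2.1 unchanged. With Galerkin steplengths, the Dai–Yuan and conjugate descent parameters reduce to FR. The Hestenes–Stiefel and Liu–Storey parameters reduce to PRP. We identify $\mathbb R^2$ with $\mathbb C$.

**EXAMPLE 4.1.** Let $A$ be multiplication by $1+i\tau$ with $\tau>0$, so that $A$ is normal and $\kappa=1$. Take $d_0=-F_0$ and write $d_k=-(1+i\sigma_k)F_k$, with $\sigma_0=0$. Direct substitution gives

$$\alpha_k=\frac1{1+\sigma_k^2},\qquad F_{k+1}=i(\sigma_k+\tau)\alpha_kd_k,\qquad\rho_{k+1}=\frac{\sigma_k+\tau}{\sqrt{1+\sigma_k^2}}.$$

For FR, $\sigma_{k+1}=\sigma_k+\tau$. Thus, for every $\tau>0$,

$$\frac{\|F_k\|}{\|F_0\|}=k\tau\prod_{j=1}^{k-1}\left(1+\frac1{j^2\tau^2}\right)^{-1/2}\to\infty.$$

For RMIL, $\sigma_{k+1}=\tau/(1+\sigma_k^2)$. When $\tau\le1$, this map is a contraction. So $\sigma_k\to\tan\theta$, where $\tan\theta+\tan^3\theta=\tau$, and

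$$\rho_k\to\frac{\sin(\theta+\phi)}{\cos\phi}.$$

The limit increases with $\phi$ and equals one when $\theta+2\phi=\pi/2$. At that point $s=\sin\theta=\cos2\phi$ satisfies

$$\frac{s^2}{(1-s^2)^3}=\tau^2=\frac{1-s}{1+s}.$$

This reduces to $s^3-s^2-2s+1=0$, whose root in $(0,1)$ is $2\cos(3\pi/7)$. Hence RMIL diverges for $\phi_*<\phi\le45^\circ$, where

$$\phi_*=\tfrac12\arccos\left(2\cos\tfrac{3\pi}7\right)=31.78\ldots^\circ.$$

**EXAMPLE 4.2.** Given $\kappa>4$, put $\beta=\kappa/(\kappa+4)$. Choose $\zeta\in\mathbb C$ with $|\zeta|=1$ and $\operatorname{Re}\zeta=(3\beta-1)/(2\beta)$. On $\mathbb C\times\mathbb R$, let

$$A=\operatorname{diag}\bigl((1-\zeta)(1-\beta\bar\zeta),\ 2(1+\beta)\bigr).$$

This matrix is normal. Its symmetric part is positive definite with condition number $\kappa$, and

$$\tau=\frac{2\sqrt{\kappa-1}}{\kappa+2}<\frac2{\sqrt\kappa}.$$

With $a^2=2\beta(2-\beta)$ and $b^2=(2\beta-1)(1+\beta)$, define for all integers $k$

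$$F_k=(a\zeta^k,\ b(-1)^k),\qquad d_k=-\left(\frac{a\zeta^k}{1-\beta\bar\zeta},\ \frac{b(-1)^k}{1+\beta}\right).$$

Then $d_k=-F_k+\beta d_{k-1}$ and $F_{k+1}=F_k+Ad_k$. Since $|1-\beta\zeta|^2=(1-\beta)(2-\beta)$,

$$F_{k+1}^Td_k=-\frac{a^2(\operatorname{Re}\zeta-\beta)}{(1-\beta)(2-\beta)}+\frac{b^2}{1+\beta}=0.$$

Moreover, $\|F_k\|^2=5\beta-1$ and $F_{k+1}^TF_k=(1-\beta)(5\beta-1)$, so $\beta_k^{\rm PRP}=\beta$. This is therefore a PRP run with Galerkin steplengths $\alpha_k=1$ whose residual norm never decreases. Its initial direction is admissible in Step 0 but is not $-F_0$. By Theorem 3.7, RMIL converges on the same system from every admissible start once $\kappa\ge18$.

**EXAMPLE 4.3.** Discretise $-ay''+by'+cy$, with constants $a,c>0$ and periodic boundary conditions, by central differences of width $h$. The matrix is normal, with eigenvalues of the form

$$c+4ah^{-2}\sin^2(\theta/2)+ibh^{-1}\sin\theta.$$

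Thus $\kappa$ grows like $h^{-2}$, while $\tau\le|b|/(2\sqrt{ac})$. If $|b|\le0.96\sqrt{ac}$, Theorem 3.7 shows that RMIL converges on every mesh.

For normal matrices, Theorem 3.7 and Example 4.1 place the limiting angle between $25.7^\circ$ and $\phi_*$. We have not determined its exact value, for either normal or general matrices.
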